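# Learning continuous-valued OOMs when the membership functions are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blended observable operator model (OOM) describes a continuous-valued process by a discrete OOM and finitely many membership functions. Its learning algorithm needs these functions to be known and linearly independent, and it may return negative probabilities. We consider stationary processes on $[0,1]^p$, blended from an ergodic OOM of dimension at most $m$ via $n$ unknown membership functions with a known bound and unknown smoothness $\beta>0$. From one path of length $N$ we compute a valid blended OOM of dimension at most $m$, in time polynomial in $N$ for fixed $m,n,p$. Its expected total variation error on sequences of length $t$ is at most $Ct^{q(m)}N^{-\beta/(2\beta+p)}$. The constant depends on a relaxation time, but on no singular value. If a Doeblin condition holds and the membership functions overlap, both with known constants, the same rate is attained in Ornstein's distance, where $t$ drops out. The dependence on $N$ is minimax optimal, without logarithmic loss.

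*key words:* stochastic processes, observable operator models, nonparametric estimation

## 1 Introduction

This paper extends the learning theorem for blended OOMs [12] to unknown membership functions, and replaces its asymptotic conclusion by a uniform error bound for a valid model. An introduction to OOMs is given in [13].

We first fix notation. A stationary discrete OOM $\mathcal A=(\mathbb R^k,(\tau_a)_{a\in E},w_0)$ over $E=\{1,\dots,n\}$ assigns to a word $\bar a=a_1\dots a_t$ the number $P(\bar a)=\mathbf 1\tau_{\bar a}w_0$. Here $\tau_{\bar a}=\tau_{a_t}\cdots\tau_{a_1}$ and $\mathbf 1=(1,\dots,1)$. With $\mu=\sum_a\tau_a$, we require $\mathbf 1\mu=\mathbf 1$, $\mu w_0=w_0$ and $\mathbf 1w_0=1$. The OOM is *valid* if all $P(\bar a)$ are nonnegative.

Let $\nu_1,\dots,\nu_n$ be probability densities on $I=[0,1]^p$, the *membership functions*. The process $Y$ *blended* from $\mathcal A$ has operators and densities
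$$\tau_x=\sum_a\nu_a(x)\tau_a,\qquad f_t(u)=\mathbf 1\tau_uw_0=\sum_{\bar a\in E^t}P(\bar a)\prod_{i=1}^t\nu_{a_i}(x_i),\tag{1}$$
where $u=x_1\dots x_t$. Hidden Markov models (HMMs) with emission densities $\nu_a$ are a special case.

Jaeger [12] showed that the dimension and the operators can be recovered almost surely from one ergodic path, provided the $\nu_a$ are known and linearly independent. He left open how to obtain a valid estimate. Validity of given matrices has since turned out to be undecidable (see [24]). Later work on learning follows two lines.

*Spectral and moment methods* are efficient, but their guarantees depend on conditioning. This holds for discrete HMMs [11] and for general discrete OOMs [8]. Binless learning of continuous OOMs is treated in [23]. For HMMs on $[0,1]$ with $\beta$-Hölder emissions, Kandasamy et al. [14] reach $L^1$ error $\varepsilon$ on length $t$ sequences from about $(t/\varepsilon)^{2+3/\beta}$ samples, times powers of inverse singular values. De Castro et al. [6] and Lehéricy [15] reach the one-dimensional rate up to logarithms, assuming a full-rank transition matrix and linearly independent emissions. Near the i.i.d. case the parameters cannot be estimated uniformly [1].

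*Likelihood and compression methods* [16], [10] avoid rank conditions and control a relative entropy. They come without a polynomial time bound for nonparametric emissions. For large discrete alphabets there is a conditional hardness result [10].

Our main result, Theorem 1, combines the advantages of both lines. For stationary ergodic OOMs of bounded size with bounded, smooth membership functions, a polynomial-time procedure returns a valid model of the same size. It attains the rate $N^{-\beta/(2\beta+p)}$ of ordinary density estimation on $I$, with no logarithmic factor and no conditioning assumption. The error grows polynomially with sequence length. Under Doeblin and overlap conditions it is bounded in Ornstein's distance, for which earlier estimation results [19], [5] concern finite alphabets. We know of no earlier result with these properties, even for HMMs.

The proof has three parts. Section 3 shows that a window of fixed length controls the whole process, however ill-conditioned it is. Section 4.1 estimates the density of that window at the one-dimensional rate; the closest earlier result is the estimator of low-rank bivariate densities in [3], which is optimal up to logarithms. Sections 4.2 and 4.3 fit a valid model to this estimate.

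## 2 The processes to be learnt

Validity is expressed through invariant cones, as in [13].

**Definition 1** A *state cone* of $\mathcal A$ is a closed convex cone $K$ with nonempty interior such that $w_0\in K$, $\tau_aK\subseteq K$ for all $a$, and $\mathbf 1v>0$ on $K\setminus\{0\}$. An operator is *positive* if it maps $K$ into $K$. Put $B=\{s\in K:\mathbf 1s=1\}$, and let $\|\cdot\|_B$ be the norm with unit ball $\operatorname{conv}(B\cup-B)$. The *relaxation time* is at most $\Gamma$ if
$$\Big\|\sum_{j<T}(\mu^js-w_0)\Big\|_B\le\Gamma\qquad\text{for all }s\in B,\ T\ge1.\tag{2}$$
The blended process is *$(g,\gamma)$-regenerating*, where $g\ge1$ and $0<\gamma<1$, if
$$\mu^g-\gamma w_0\mathbf 1\ \text{ is positive}\qquad\text{and}\qquad\int_I\min_a\nu_a(x)\,dx\ge\gamma.\tag{3}$$

For an HMM, $K$ is the nonnegative orthant, $\|\cdot\|_B$ is the $\ell^1$ norm, and the first half of (3) is Doeblin's condition. An OOM with a state cone is valid. Conversely, every valid minimal OOM has a state cone. It satisfies (2) for some $\Gamma$ if its process is ergodic, and Doeblin's condition for some $g,\gamma$ if its process is mixing (Section 6.1). Condition (3) implies (2) with $\Gamma=2g/\gamma$.

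To measure smoothness, fix an integer $d\ge1$. Let $V_j\subset L^2(I)$ consist of the functions that are polynomials of degree less than $d$ in each variable on every dyadic cube of side $2^{-j}$. Put $H_0=V_0$ and $H_j=V_j\ominus V_{j-1}$, and let $\Pi_j$ be the orthogonal projection onto $H_j$. The space $H_j$ has an orthonormal basis $(\varphi_i)$ with $\sum_i\varphi_i(x)^2\le C2^{pj}$ for all $x$ [2].

**Definition 2** Fix $m,n$ and $\kappa\ge2$. Consider processes blended from a stationary OOM of dimension at most $m$ with a state cone, via $n$ membership functions that satisfy
$$0\le\nu_a\le\kappa,\qquad\|\Pi_j\nu_a\|_2\le\kappa2^{-\beta j}\quad(j\ge0).$$
Those with relaxation time at most $\Gamma$ form the class $\mathcal P(\beta,\Gamma)$. Those that are $(g,\gamma)$-regenerating form the class $\mathcal R(\beta,g,\gamma)$.

By Taylor's formula, $\beta$-Hölder densities with $\beta\le d$ are admitted when $\kappa$ is large enough. The $\nu_a$ may vanish, and they may be linearly dependent or nearly so. The discrete OOM need not be minimal. It is then not identifiable, and the object to be learnt is the distribution of $Y$.

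**Example.** The running example of [12] blends the probability clock, which is not an HMM, via $2-2x$ and $2x$. These functions have overlap $1/2$, and the process belongs to both classes for suitable constants.

## 3 Blended OOMs and their finite windows

Let $Y,Y'$ be blended from stationary OOMs of dimension at most $m$ with state cones. In this section their membership functions are arbitrary densities. Put $\Delta(t)=\|f_t-f'_t\|_1$.

**Proposition 1** *There are $C$ and $q$, depending only on $m$, such that for all $t\ge1$*
$$\Delta(t)\le C\,t^{q}\,\Delta(32m^4).$$

Let $W_t$ be the least expected number of positions in which two sequences differ, over all couplings of $f_t$ and $f'_t$. *Ornstein's distance* is $\bar d(Y,Y')=\sup_tW_t/t$. It satisfies $\Delta(t)\le2t\,\bar d(Y,Y')$.

**Proposition 2** *If $Y$ and $Y'$ are both $(g,\gamma)$-regenerating, there are $L$ and $C$, depending only on $m,g,\gamma$, such that*
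$$\bar d(Y,Y')\le C\,\Delta(L).$$

The proofs are in the Appendix. Both propositions are linear in the window error, and neither involves a singular value.

**Example.** Overlap cannot be dropped from Proposition 2. Let $0<\delta\le1/2$. At each step, emit a fair bit with probability $1-\delta$. Otherwise emit one of two special symbols, reporting the parity of a hidden fair bit and all ordinary bits so far. In a second process, make the reports independent fair bits. Blend both via four densities with disjoint supports.

Both OOMs have dimension at most 2 and satisfy Doeblin's condition with $g=1$, $\gamma=1/2$. The processes differ only on sequences with at least two reports. Hence $\Delta(L)\le L^2\delta^2$, while $\Delta(\lceil1/\delta\rceil)$ is bounded below by a positive constant. So $\bar d$ is at least of order $\delta$, and $q\ge2$ in Proposition 1 when $m\ge2$.

## 4 Learning with unknown membership functions

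The data are one path $Y_1,\dots,Y_N$. Costs are counted in arithmetic operations, with the usual cubic cost for a singular value decomposition.

**Theorem 1** *Fix $p,d,m,n,\kappa$. The procedure below has two versions. Each takes $N^{O(nm^2+n^2+p)}$ operations, up to a factor independent of $N$. Each always returns a valid stationary OOM of dimension at most $m$ and $n$ membership functions. Let $\tilde Y$ be the process blended from them, with densities $\tilde f_t$.*

*(a) The first version uses neither $\beta$ nor $\Gamma$. For all $\beta>0$ and $\Gamma$, with $q=q(m)$ from Proposition 1,*
$$\sup_{Y\in\mathcal P(\beta,\Gamma)}\ \mathbb E\,\sup_{t\ge1}\,t^{-q}\|f_t-\tilde f_t\|_1\le CN^{-\beta/(2\beta+p)}.$$

*(b) The second version uses $g$ and $\gamma$, but not $\beta$. For all $\beta>0$,*
$$\sup_{Y\in\mathcal R(\beta,g,\gamma)}\ \mathbb E\,\bar d(Y,\tilde Y)\le CN^{-\beta/(2\beta+p)}.$$

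*(c) For every estimator, whatever its cost, both left-hand sides are at least $cN^{-\beta/(2\beta+p)}$.*

*The constants $C,c>0$ depend only on $p,d,m,n,\kappa,\beta$, and on $\Gamma$ or $g,\gamma$.*

From now on, $C$ denotes such a constant, which may also depend on the window length $L$. In version (a) we take $L=32m^4$. In version (b) we take the $L$ of Proposition 2 for $(m,g,\gamma')$, where $\gamma'=\gamma'(m,g,\gamma)\in(0,\gamma]$ is fixed in Section 6.7. We put $\delta=1/N$ and assume $N\ge8L$; for smaller $N$ any fixed model will do.

### 4.1 First major step: estimating the window density

**Overview.** For $j=(j_1,\dots,j_L)$ put $|j|=\sum_ij_i$, and let $f^j$ be the component of $f_L$ in $H_{j_1}\otimes\dots\otimes H_{j_L}$. By (1), $\|f^j\|_2\le\kappa^L2^{-\beta|j|}$. It therefore suffices to estimate a hyperbolic cross [7] of components, which loses only logarithms. Low rank removes the logarithms, and sample splitting adapts to $\beta$.

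Put $J=\lfloor p^{-1}\log_2N\rfloor$. For each $j$ with $|j|\le J$, do the following.

**Substep 1.1.** Estimate the coefficients of $f^j$ by averaging the basis functions over the length $L$ windows in the first half of the path. Arrange them in a matrix whose rows belong to a position with the largest $j_i$, and whose columns belong to the other positions.

**Substep 1.2.** Take the best approximation of rank at most $n$. Normalize the corresponding function to a unit vector $u_j$, or put $u_j=0$ if it vanishes.

**Substep 1.3.** Let $\hat c_j$ be the average of $u_j$ over the windows in the second half of the path.

Put $\hat f=\sum_{|j|\le J}\hat c_ju_j$ and $\varepsilon=\|\hat f-f_L\|_2$.

**Proposition 3** *For every fixed $L\ge2$, uniformly over $\mathcal P(\beta,\Gamma)$,*
$$\mathbb E\,\varepsilon^2\le CN^{-2\beta/(2\beta+p)}.$$

### 4.2 Second major step: a list of membership functions

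**Overview.** The true $\nu_a$ may be far from anything the data reveal. We replace them by densities that have nearly the same coordinates in an $n$-dimensional subspace and, up to a small error, no larger Gram matrix. The window density then changes little. Only finitely many numbers need to be guessed, and for each guess the search is convex.

**Substep 2.1.** For each position $i$, write the coefficients of $\hat f$ as a matrix whose rows belong to position $i$. Place these $L$ matrices side by side. Let $b_1,\dots,b_r\in V_J$, $r\le n$, be the left singular vectors for the $n$ largest nonzero singular values (all of them if there are fewer).

**Substep 2.2.** Call $\nu'=(\nu'_1,\dots,\nu'_n)$ *admissible* if each $\nu'_a$ is a probability density bounded by $\kappa$ and constant on dyadic cubes of level $J+\lceil\log_2N\rceil$. In version (b), also require $\int\min_a\nu'_a\ge\gamma$. Write $G(\nu')=(\langle\nu'_a,\nu'_b\rangle)_{a,b}$.

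Consider all $r\times n$ matrices $M$ and symmetric $n\times n$ matrices $G$ with entries in $\delta\mathbb Z\cap[-2\kappa,2\kappa]$. For each pair, minimize
$$\max\Big\{\max_{i,a}|\langle b_i,\nu'_a\rangle-M_{ia}|,\ \ \lambda_{\max}\big(G(\nu')-G\big)\Big\}\tag{4}$$
over admissible $\nu'$, to accuracy $\delta$. Put the results on a list $\mathcal M$.

Each problem minimizes a convex Lipschitz function over a nonempty polytope, described by polynomially many linear constraints after adding variables for $\min_a\nu'_a$. It is solvable in polynomial time [9].

**Proposition 4** *The list $\mathcal M$ contains a $\nu'$ such that blending the true $\mathcal A$ via $\nu'$ gives a window density $f'_L$ with $\|f'_L-f_L\|_2\le C(\varepsilon+\sqrt\delta)$.*

### 4.3 Third major step: a list of valid OOMs, and the choice of a model

**Overview.** We enumerate OOMs on a grid and keep those for which an invariant polyhedral cone is found. This is only a sufficient test for validity, but every valid OOM in our classes is close to one that passes it. In this step we use coordinates in which $\mathbf 1v$ is the first component of $v$. A change of basis restores the usual convention.

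**Substep 3.1.** For $k\le m$, enumerate the tuples $(\tilde\tau_a)$ of $k\times k$ matrices with entries in $\delta^2\mathbb Z\cap[-N,N]$. Keep those for which $\tilde\mu=\sum_a\tilde\tau_a$ satisfies $\mathbf 1\tilde\mu=\mathbf 1$ and has a unique fixed vector $\tilde w$ with $\mathbf 1\tilde w=1$. Let $\mathcal T$ consist of the $\tilde\tau_a$ and, in version (b), of $\tilde\mu^g-\gamma'\tilde w\mathbf 1$.

**Substep 3.2.** Start with $S=\{(1,z):z\in\delta^2\mathbb Z^{k-1},\ |z|\le m\}$. As long as some $s\in S$ and $T\in\mathcal T$ satisfy $Ts\notin\operatorname{cone}(S)$, delete $s$ from $S$. Each test is a linear program. If finally $\tilde w\in\operatorname{cone}(S)$, restrict the OOM to the span of $S$ and put it on a list $\mathcal L$.

Every member of $\mathcal L$ has the state cone $\operatorname{cone}(S)$, and hence is valid. In version (b) it satisfies Doeblin's condition with $(g,\gamma')$. The list is nonempty, since it contains OOMs with $k=1$.

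**Proposition 5** *For $N\ge C$, the list $\mathcal L$ contains an OOM whose probabilities of length $L$ words differ from those of $\mathcal A$ by at most $C\delta$.*

**Substep 3.3.** Return a pair from $\mathcal L\times\mathcal M$ whose blended window density $\tilde f_L$ minimizes $\|\tilde f_L-\hat f\|_2$.

### 4.4 Recovering the dimension and the operators

The two conclusions of [12] also survive the loss of the membership functions. Run the first major step with $L=2m+1$, using only the first $2^{\lfloor\log_2N\rfloor}$ observations.

Regard $\hat f(u,x,v)$, where $u,v\in I^m$, as the kernel of an operator $\hat H_x$ from functions of $u$ to functions of $v$. Let $\hat H$ be the operator whose kernel is the marginal of $\hat f$ on the first $2m$ positions. Let $\hat f_m$ be the marginal on the first $m$ positions.

Let $\hat k$ be the number of singular values of $\hat H$ above $1/\log N$. Collect the corresponding left and right singular vectors in $U_1,U_2$, and put $\hat V=U_1^*\hat HU_2$. As in the usual spectral algorithm [13], [11], define
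$$\hat\tau_x=U_1^*\hat H_xU_2\hat V^{-1},\qquad\hat w_0=U_1^*\hat f_m,\qquad\hat{\mathbf 1}=\hat f_m^*U_2\hat V^{-1}.\tag{5}$$

**Proposition 6** *Fix $Y\in\mathcal P(\beta,\Gamma)$, and let $(\mathbf 1,\tau_x,w_0)$ be a representation $f_t(u)=\mathbf 1\tau_uw_0$ of least dimension $k$. Almost surely, $\varepsilon\to0$ and $\hat k=k$ for all large $N$. For these $N$, after a change of basis, (5) differs from $(\tau_x,w_0,\mathbf 1)$ by at most $C_Y\varepsilon$, with the operators measured in $L^2(dx)$.*

Unlike Theorem 1, this statement is not uniform in $Y$, and the estimate (5) need not be valid.

## 5 Discussion

As far as the rate in $N$ is concerned, learning a blended OOM from our classes is as hard as estimating one density on $I$. Linear independence and singular values play no part in this. For $p=1$, the sample size for accuracy $\varepsilon$ has exponent $2+1/\beta$, against $2+3/\beta$ in [14]. The dependence on $t$ in Theorem 1(a) is worse than theirs; in part (b) it is linear, as in their bound.

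Several restrictions remain. The membership functions must be bounded and have some positive smoothness, which is unnecessary when they are known. Upper bounds $m,n,\kappa$ must be supplied. The constants are very large and the exponent of the running time grows with $m$ and $n$, so the procedure is not a practical algorithm. Finally, the example in Section 3 shows that our method needs overlap for a bound in Ornstein's distance. Whether another polynomial-time method can do without it is open.

## 6 Appendix: Proofs

Several devices below are standard: Kronecker squares for $L^2$ distances of automata [4], well-conditioned spanning sets for low-rank sequence models [17], telescoping of operator errors [11], and splitting at regeneration times [18]. Substep 2.1 is a form of the higher-order singular value decomposition. Invariant polytopes are familiar from computations of joint spectral radii [20].

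### 6.1 Facts about norms and cones

We use *Auerbach's lemma*: an $r$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. For a subspace of $L^1$, the Hahn–Banach theorem represents these functionals by functions bounded by 1. In particular, there is a projection of norm at most $r$ onto the subspace.

Let $(\sigma_u)$ be a family of positive operators with $\int\mathbf 1\sigma_us\,du\le\eta$ for all $s\in B$. On $K$ we have $\|v\|_B=\mathbf 1v$. Convexity therefore gives
$$\int\|\sigma_uv\|_B\,du\le\eta\|v\|_B\qquad\text{for all }v.\tag{6}$$
In an Auerbach basis for $\|\cdot\|_B$, every entry of $\sigma_u$ thus has $L^1$ norm at most $\eta$.

Under (3), the operator $\mu^g-\gamma w_0\mathbf 1$ has norm at most $1-\gamma$. So $\|\mu^js-w_0\|_B\le2(1-\gamma)^{\lfloor j/g\rfloor}$ for $s\in B$, which gives (2) with $\Gamma=2g/\gamma$.

Now let $\mathcal A$ be valid, stationary and minimal, and let $K$ be the closed cone spanned by the $\tau_{\bar a}w_0$. All functionals $\mathbf 1\tau_{\bar b}$ are nonnegative on $K$. If $v\in K$ and $\mathbf 1v=0$, they all vanish at $v$, so $v=0$ by minimality. By stationarity and minimality, the $\tau_{\bar a}w_0$ of one sufficiently large length span the space. They sum to $w_0$, so $w_0$ is interior to $K$. Thus $K$ is a state cone.

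Let $Z$ be the restriction of $\mu$ to $\ker\mathbf 1$. Its powers are bounded. If the process is ergodic, minimality shows that the Cesàro means of $\mu^j$ tend to $w_0\mathbf 1$. Then $\mathrm{Id}-Z$ is invertible, and (2) follows by summing the geometric series. If the process is mixing, then $\mu^j\to w_0\mathbf 1$. Since $w_0$ is interior and $B$ is compact, Doeblin's condition holds with $\gamma=1/2$ and large $g$.

### 6.2 A Cayley–Hamilton inequality in $L^1$

**Lemma 1** *Let $x\mapsto M_x$ be a $k\times k$ matrix function on a cube, each entry of which has $L^1$ norm at most $\eta\le1$. For a row vector $\lambda$ and a column vector $s$, put*
$$a_i=\int|\lambda M_{x_i}\cdots M_{x_1}s|\,dx_1\dots dx_i,\qquad a_0=|\lambda s|.$$
*Then $a_{k^2}\le C_k\,\eta\,(a_0+\dots+a_{k^2-1})$, where $C_k$ depends only on $k$.*

*Proof.* Let $\varphi_1,\dots,\varphi_r$, $r\le k^2$, be an Auerbach basis of the span of the entries in $L^1$. Let $\psi_1,\dots,\psi_r$ be dual functions bounded by 1. Then $M_x=\sum_j\varphi_j(x)A_j$, where $A_j=\int\psi_j(x)M_x\,dx$ has entries bounded by $\eta$.

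Put $c_{j_1\dots j_i}=\lambda A_{j_i}\cdots A_{j_1}s$. Integrating against products of the $\psi_j$ gives $|c_{j_1\dots j_i}|\le a_i$. The triangle inequality gives $a_i\le\sum|c_{j_1\dots j_i}|$. Hence $e_i=\sum c_{j_1\dots j_i}^2$ satisfies
$$r^{-i}a_i^2\le e_i\le r^ia_i^2.$$
Moreover $e_i=(\lambda\otimes\lambda)\Phi^i(s\otimes s)$, where $\Phi=\sum_jA_j\otimes A_j$. This matrix has size $k^2$ and entries bounded by $k^2\eta^2$. The non-leading coefficients of its characteristic polynomial are therefore at most $C'_k\eta^2$ in modulus. By the Cayley–Hamilton theorem, $e_{k^2}\le C'_k\eta^2\sum_{i<k^2}e_i$. Take square roots. □

### 6.3 Proof of Proposition 1

Put $D=4m^2$. For $\ell\ge1$ and $u\in I^\ell$, let $M_u=\tau_u\oplus\tau'_u$ in Auerbach bases, padded with zeros to size $2m$. By (6), Lemma 1 applies with $\eta=1$. Take $\lambda=(\mathbf 1,-\mathbf 1)$ and $s=(w_0,w'_0)$, so that $a_i=\Delta(i\ell)$. Since $\Delta$ is nondecreasing,
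$$\Delta(D\ell)\le C_*\,\Delta((D-1)\ell),$$
with $C_*\ge1$ depending only on $m$.

For $t>2D^2$ choose $\ell=\lceil t/D\rceil$. Then $t\le D\ell$ and $(D-1)\ell\le(1-\frac1{2D})t$. At most $1+2D\log t$ such reductions bring $t$ down to $2D^2=32m^4$ or less. The claim follows with $q=2D\log C_*$. □

### 6.4 Proof of Proposition 2

Constants in this proof depend only on $m,g,\gamma$.

*Regeneration.* The operator $\tau_x-(\min_a\nu_a(x))\mu$ is positive. Group the observations into blocks of length $g$, and from now on call these blocks letters. By (3), there is a function $\theta\ge0$ on letters, with $\int\theta=\gamma_0:=\gamma^{g+1}$, such that
$$\sigma_x=\tau_x-\theta(x)w_0\mathbf 1$$
is positive. Define $\theta'$ and $\sigma'_x$ likewise for $Y'$. We do not need $\theta'=\theta$. For words of $\ell$ letters, (6) holds for $\sigma_u$ with $\eta=(1-\gamma_0)^\ell$.

Choose $\ell$ with $m^2C_m(1-\gamma_0)^\ell\le1/2$, and put $h=m^2\ell$. For any $\lambda,s$ let $a_i=\int_{|u|=i}|\lambda\sigma_us|$. Apply Lemma 1 to blocks of $\ell$ letters, with starting vector $\sigma_us$, and integrate over $|u|=i$. This gives $a_{i+h}\le\frac12\max_{i\le j<i+h}a_j$. Hence
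$$a_i\le2\rho^i\max_{j<h}a_j,\qquad\rho=2^{-1/h}.$$

Take $\lambda=\mathbf 1$ and $j<h$, and expand the product of the factors $\tau_x-\theta(x)w_0\mathbf 1$. Each of the $2^j$ terms is, up to sign, $\mathbf 1\tau_{u'}s$ for an initial piece $u'$ of $u$, times nonnegative functions of disjoint groups of the remaining letters. Each of these functions has integral at most 1. By marginalization, $a_j\le2^j\int_{|v|=h}|\mathbf 1\tau_vs|$.

For $Y'$ with $s=w'_0$ the same argument applies to final pieces of $u$, using stationarity. Thus, for all $s,\lambda,i,j$,
$$\int_{|v|=j}|\mathbf 1\sigma_vs|\le C\rho^j\int_{|v|=h}|\mathbf 1\tau_vs|,\qquad\int_{|u|=i}|\lambda\sigma'_uw'_0|\le C\rho^i\int_{|u|=h}|\lambda\tau'_uw'_0|.\tag{7}$$

*An approximate conjugacy.* Let $\epsilon$ be the $L^1$ distance between the densities of $2h+2$ letters, so that $L=g(2h+2)$. Let $Os$ be the function $v\mapsto\mathbf 1\tau_vs$ on words of length $h+1$, and define $O'$ likewise. Let $\Pi$ be a projection of $L^1$ onto the range of $O$, of norm at most $m$. Choose a linear map $\Psi$ with $O\Psi=\Pi O'$.

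For $|u|=h+1$ we have $\Pi f(u\,\cdot)=f(u\,\cdot)$, and so
$$O\Psi\tau'_uw'_0-f(u\,\cdot)=\Pi\big(f'(u\,\cdot)-f(u\,\cdot)\big).$$
Integrating over $u$ gives
$$\iint|\mathbf 1\tau_v\Psi\tau'_uw'_0-f(uv)|\,du\,dv\le m\epsilon\tag{8}$$
for $|u|=|v|=h+1$. By marginalization, (8) holds for all shorter lengths too.

Put $D_y=\tau_y\Psi-\Psi\tau'_y$. For $|u|=|v|=h$, both terms of $\mathbf 1\tau_vD_y\tau'_uw'_0$ are within $m\epsilon$ of $f(uyv)$ in $L^1$. Applying (7) on each side gives
$$\int_{|u|=i,\ y,\ |v|=j}|\mathbf 1\sigma_vD_y\sigma'_uw'_0|\le C\rho^{i+j}\epsilon.\tag{9}$$

*Telescoping.* On words of $t$ letters define $z_k(uv)=\mathbf 1\tau_v\Psi\tau'_uw'_0$, where $|u|=k$. Expanding at the first regeneration in $v$, and at the last regeneration in $u$, gives
$$\mathbf 1\tau_vs=\mathbf 1\sigma_vs+\sum_{j<|v|}(\mathbf 1\sigma_{v_1\dots v_j}s)\,\theta(v_{j+1})\,f(v_{j+2}\dots v_{|v|}),\tag{10}$$
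$$\lambda\tau'_uw'_0=\lambda\sigma'_uw'_0+\sum_{i<k}f'(u_1\dots u_{k-i-1})\,\theta'(u_{k-i})\,(\lambda\sigma'_{u_{k-i+1}\dots u_k}w'_0).\tag{11}$$
Use (10) with $s=\Psi w'_0-w_0$, and (11) with $\lambda=\mathbf 1\Psi-\mathbf 1$. Together with (7) and (8), they yield
$$\|z_0-f_t\|_1+\|z_t-f'_t\|_1\le C\epsilon.\tag{12}$$

Let $F$ be a measurable function that is 1-Lipschitz for the Hamming distance. After subtracting a constant, $|F|\le t$. The difference $z_k-z_{k+1}=\mathbf 1\tau_vD_y\tau'_uw'_0$ has total mass zero, because every $z_k$ has mass $\mathbf 1\Psi w'_0$. By (10) and (11), it is a sum over $i,j$ of terms
$$\xi_{ij}=f'(\text{prefix})\ \zeta_{ij}(\text{middle})\ f(\text{suffix}).$$
The middle contains position $k+1$ and has at most $i+j+3$ positions. By (9), $\|\zeta_{ij}\|_1\le C\rho^{i+j}\epsilon$.

Put $Q=f'_k\otimes f_{t-k}$. By stationarity, the marginal of $Q$ outside the middle is $f'(\text{prefix})f(\text{suffix})$. Freezing the middle arguments changes $F$ by at most $i+j+3$. Therefore
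$$\Big|\int F\xi_{ij}-\Big(\int\zeta_{ij}\Big)\int FQ\Big|\le2(i+j+3)\|\zeta_{ij}\|_1.$$
The masses $\int\zeta_{ij}$ sum to zero, so $|\int F(z_k-z_{k+1})|\le C\epsilon$. Summing over $k$ and using (12), we obtain $|\int F(f_t-f'_t)|\le Ct\epsilon$.

The Hamming distance is a lower semicontinuous metric. For such metrics the optimal transport cost is the supremum of these integrals over 1-Lipschitz $F$ [22, Theorem 1.14]. Returning to single observations, $W_{gt}\le gCt\epsilon$. Stationarity makes $W_t$ superadditive, so $W_t/t\le W_{gt}/(gt)\le C\epsilon$. □

### 6.5 Proof of Proposition 3

*Drift.* Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$, and let $s_t\in B$ be the normalized state before $Y_t$ is observed. Given $\mathcal F_{t-1}$, the window starting at $t$ has density $\phi(s_t)$, where $\phi(s)(u)=\mathbf 1\tau_us$. By the analogue of (1) for the starting state $s$, we have $\|\phi(s)\|_\infty\le\kappa^L\|s\|_B$.

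Put $r_t=\phi(s_t)-f_L$. Since $\mathbb E[s_{t+j}\mid\mathcal F_{t-1}]=\mu^js_t$, condition (2) gives, for a sum over $T$ consecutive times,
$$\mathbb E\Big\|\sum_tr_t\Big\|_2^2\le2\sum_t\mathbb E\Big\langle r_t,\sum_{t'\ge t}\mathbb E[r_{t'}\mid\mathcal F_{t-1}]\Big\rangle\le CT.\tag{13}$$
This also holds conditionally on the observations before the first of these times. Each half of the path contains between $N/4$ and $N$ windows.

*Noise in one component.* Fix $j$ with $|j|\le J$. Put $b=\max_ij_i$, $s=|j|-b$, $k_1=2^{pb}$ and $k_2=2^{ps}$. Then $k_1k_2\le N$. The matrix of Substep 1.1 has at most $Ck_1$ rows and $Ck_2$ columns. It is the average of the matrices $\xi_t$ of basis functions evaluated at the window starting at $t$.

Let $X_t$ be the symmetric matrix with off-diagonal blocks $\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}]$ and its transpose. Orthonormality and the bound $\kappa^L$ on conditional densities give, in the semidefinite order,
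$$\mathbb E[X_t^2\mid\mathcal F_{t-1}]\preceq\Sigma:=C\operatorname{diag}(k_2\,\mathrm{Id},\,k_1\,\mathrm{Id}).$$
Also $\operatorname{tr}\Sigma^2\le Ck_1k_2(k_1+k_2)$, and the pointwise bound on the bases gives $\operatorname{tr}X_t^4\le C(k_1k_2)^2$.

Within a residue class of $t$ modulo $L$, the $X_t$ are martingale differences. Their partial sums $S$ therefore satisfy $\mathbb ES^2\preceq N\Sigma$. For symmetric $S,X$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(S+X)^4\le\operatorname{tr}S^4+4\operatorname{tr}S^3X+8\operatorname{tr}S^2X^2+3\operatorname{tr}X^4.$$
Take expectations and sum over the increments. The terms $\operatorname{tr}S^3X$ drop out, and
$$\mathbb E\operatorname{tr}S^4\le C\big(N^2\operatorname{tr}\Sigma^2+N(k_1k_2)^2\big)\le CN^2k_1k_2(k_1+k_2).$$

Add the $L$ residue classes and the drift (13). The error $\Xi$ of the empirical matrix then satisfies
$$\mathbb E\|\Xi\|_{\rm op}^2\le\frac{Ck_1k_2}{N\sqrt{\min(k_1,k_2)}}\le\frac{C\,2^{p|j|}}{N_s},\qquad N_s=N2^{ps/(2L)}.$$
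The last step uses $\min(b,s)\ge s/L$.

By (1), the true matrix has rank at most $n$. The truncated matrix differs from it by a matrix of rank at most $2n$ and operator norm at most $2\|\Xi\|_{\rm op}$. The line $\mathbb Ru_j$ contains both the truncation and zero. Hence
$$\mathbb E\operatorname{dist}(f^j,\mathbb Ru_j)^2\le C\min\big(2^{-2\beta|j|},\,2^{p|j|}/N_s\big).\tag{14}$$

*Summation.* Fix the position of the largest index and all other indices, and sum (14) over $b$. Two geometric series give at most
$$CN_s^{-2\beta/(2\beta+p)}=CN^{-2\beta/(2\beta+p)}\,2^{-c_0s},\qquad c_0=\frac{p\beta}{L(2\beta+p)}.$$
The factors $2^{-c_0s}$ have a finite sum over the other indices.

Given the first half of the path, $u_j$ is fixed and has norm at most 1. Its conditional variances are at most $\kappa^L$. The same split into martingales and drift gives $\mathbb E(\hat c_j-\langle u_j,f_L\rangle)^2\le C/N$. By orthogonality,
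$$\mathbb E\,\varepsilon^2\le CN^{-2\beta/(2\beta+p)}+C(J+1)^L/N+C\sum_{|j|>J}2^{-2\beta|j|}.$$
The last sum is at most $C(J+1)^LN^{-2\beta/p}$. Both remaining terms are thus of lower order. □

### 6.6 Proof of Proposition 4

Let $\hat F$ be the matrix of Substep 2.1, and let $F$ be its analogue for $f_L$, both regarded as Hilbert–Schmidt operators into $L^2(I)$. By (1), the range of $F$ lies in the span of the $\nu_a$. So $F$ has rank at most $n$. Also $\|\hat F-F\|_{\rm HS}=\sqrt L\,\varepsilon$.

Let $\Pi_U$ be the orthogonal projection onto the span of the $b_i$. Optimality of singular value truncation gives $\|(\mathrm{Id}-\Pi_U)\hat F\|_{\rm HS}\le\sqrt L\,\varepsilon$. Put $\Pi=\Pi_U^{\otimes L}$. The projection $\mathrm{Id}-\Pi$ is dominated by the sum of the $L$ projections that apply $\mathrm{Id}-\Pi_U$ in one position. Therefore
$$\|(\mathrm{Id}-\Pi)f_L\|_2^2\le\|(\mathrm{Id}-\Pi_U)F\|_{\rm HS}^2\le4L\varepsilon^2.\tag{15}$$

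Let $\bar\nu$ be obtained by averaging $\nu$ over the cubes of Substep 2.2. It is admissible, since averaging does not decrease $\int\min_a\nu_a$. Averaging is an orthogonal projection, so $G(\bar\nu)\preceq G(\nu)$.

On each cube of level $J$, the function $b_i$ is a polynomial of bounded degree. Averaging over cubes that are at least $N$ times smaller in side changes it by at most $C\delta$ in $L^2$. Hence $|\langle b_i,\bar\nu_a-\nu_a\rangle|\le C\delta$.

Choose $M$ and $G$ by rounding $(\langle b_i,\nu_a\rangle)$ and $G(\nu)$. Then (4) is at most $C\delta$ at $\bar\nu$. The solution $\nu'$ found for this pair consequently satisfies
$$\|\Pi_U(\nu'_a-\nu_a)\|_2\le C\delta,\qquad G(\nu')\preceq G(\nu)+C\delta\,\mathrm{Id}.$$
The first inequality gives $\|\Pi(f'_L-f_L)\|_2\le C\delta$.

Let $\pi=(P(\bar a))_{\bar a\in E^L}$. Tensor powers preserve the order of positive semidefinite matrices, so
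$$\|f'_L\|_2^2=\pi^{\mathsf T}G(\nu')^{\otimes L}\pi\le\pi^{\mathsf T}G(\nu)^{\otimes L}\pi+C\delta=\|f_L\|_2^2+C\delta.$$
By Pythagoras' theorem, $\|(\mathrm{Id}-\Pi)f'_L\|_2^2\le\|(\mathrm{Id}-\Pi)f_L\|_2^2+C\delta$. Combining this with (15) proves the claim. □

### 6.7 Proof of Proposition 5

John's theorem places a convex body in dimension $r$ between an ellipsoid and its $r$-fold dilation. We may therefore choose coordinates in which $\mathbf 1=e_1^{\mathsf T}$ and
$$\{(1,z):|z|\le1\}\subseteq B\subseteq\{(1,z):|z|\le m\}.$$
Then $K$ contains the Euclidean ball of radius $1/2$ about $e_1$. The norm $\|\cdot\|_B$ is equivalent to the Euclidean norm, and the $\tau_a$ are bounded, with constants depending only on $m$.

Let $Z$ be the restriction of $\mu$ to $\ker\mathbf 1$. By (2), the partial sums $\sum_{j<T}Z^j$ have norm at most $C\Gamma$. The Cesàro means of $Z^j$ therefore tend to zero, and the Cesàro means of the partial sums tend to $(\mathrm{Id}-Z)^{-1}$. So this inverse exists and has norm at most $C\Gamma$.

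Put
$$\tau_a^\delta=(1-\delta)\tau_a+\frac\delta n\,e_1\mathbf 1.$$
Round these matrices to grid matrices $\tilde\tau_a$, with error $O(\delta^2)$, preserving $\mathbf 1\tilde\mu=\mathbf 1$. For large $N$, the bound on $(\mathrm{Id}-Z)^{-1}$ shows that $\tilde\mu$ has a unique normalized fixed vector $\tilde w$. It satisfies $|\tilde w-w_0|\le C_1\delta$, where $C_1$ depends only on $m$ and $\Gamma$. Thus the probabilities of length $L$ words change by at most $C\delta$. It remains to show that this OOM is accepted.

We claim that, for large $N$ and all $s\in B$, $T\in\mathcal T$, the cone $K$ contains a ball of radius $c\delta$ about $Ts$, for some fixed $c>0$.

For $T=\tilde\tau_a$, the vector $Ts$ is an element of $K$, plus $(\delta/n)e_1$, plus $O(\delta^2)$. This proves the claim.

In version (b), take $\Gamma=2g/\gamma$ and fix
$$\gamma'=\min\{\gamma/2,\ 1/(8C_1)\}.$$
Expand $((1-\delta)\mu+\delta e_1\mathbf 1)^g$ and use (3) and $(1-\delta)^g\ge1/2$. This shows that $\tilde\mu^gs$ is an element of $K$, plus $\frac\gamma2w_0+\delta e_1$, plus $O(\delta^2)$. So $\tilde\mu^gs-\gamma'\tilde w$ is an element of $K$, plus $\delta e_1$, plus an error of length at most $\delta/8+O(\delta^2)$. This proves the claim in the remaining case.

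Let $S^*$ be the set of grid points in $B$. It contains $e_1$. We have $0<\mathbf 1Ts\le2$, so $Ts/\mathbf 1Ts$ has distance at least $c\delta/2$ from the relative boundary of $B$. Its grid cell has diameter $O(\delta^2)$, and hence lies in $B$. Thus $Ts\in\operatorname{cone}(S^*)$.

By induction, no point of $S^*$ is ever deleted. Finally, $\tilde\mu$ maps $\operatorname{conv}(S^*)$ into itself and so has a fixed point there. By uniqueness this point is $\tilde w$, and the OOM is accepted. □

### 6.8 Proof of Theorem 1

*Parts (a) and (b).* All losses are at most 2, so we may assume $N\ge C$. By Propositions 4 and 5 and formula (1), some pair in $\mathcal L\times\mathcal M$ has a window density within $C(\varepsilon+\sqrt\delta)$ of $f_L$ in $L^2$. The choice in Substep 3.3 and the triangle inequality give
$$\|\tilde f_L-f_L\|_1\le\|\tilde f_L-f_L\|_2\le C(\varepsilon+N^{-1/2}).$$
By Proposition 3, the expectation is at most $CN^{-\beta/(2\beta+p)}$. Part (a) now follows from Proposition 1. In version (b), both $Y$ and $\tilde Y$ are $(g,\gamma')$-regenerating, so part (b) follows from Proposition 2.

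For the running time, $\hat f$ has $O(N(\log N)^L)$ coefficients. The list $\mathcal M$ requires $N^{O(n^2)}$ convex programs of size $N^{O(p)}$. The list $\mathcal L$ requires $N^{O(nm^2)}$ linear programs of size $N^{O(m)}$. The distances in Substep 3.3 are computed from Gram matrices and the coefficients of $\hat f$.

*Part (c).* This is the classical bound for density estimation. Both classes contain the i.i.d. processes whose density satisfies Definition 2: take dimension 1 and all $\nu_a$ equal. Both losses are at least $\frac12\|f_1-\tilde f_1\|_1$.

Choose $j\ge1$ with $2^{j(2\beta+p)}$ of order $N$ and at least $N$. For each dyadic cube $Q$ of level $j-1$, let $\psi_Q\in H_j$ be the $L^2$-normalized rescaling to $Q$ of a fixed nonzero element of $H_1$. Consider
$$\nu_\omega=1+b\sum_Q\omega_Q\psi_Q,\qquad\omega_Q=\pm1,\quad b=c2^{-j(\beta+p/2)}.$$
For small $c$, these densities lie between $1/2$ and $3/2$ and satisfy Definition 2. Changing one sign changes the law of the sample by relative entropy at most $8Nb^2\le1$.

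By Assouad's lemma [21, Theorem 2.12], every estimator gets a fixed fraction of the signs wrong in expectation, for some $\omega$. Estimate each sign by the alternative nearest to $\tilde f_1$ in $L^1(Q)$. A wrong sign then contributes at least $b\|\psi_Q\|_1$ to the $L^1$ error. The total is of order $2^{pj}\,b\,2^{-pj/2}$, that is, of order $N^{-\beta/(2\beta+p)}$. □

### 6.9 Proof of Proposition 6

Define $R\varphi=\int_{I^m}\varphi(u)\tau_uw_0\,du$ and $(Os)(v)=\mathbf 1\tau_vs$ for $v\in I^m$. By stationarity, the subspaces reachable with words of length $i$ increase with $i$. They are constant once two successive ones agree. Since $k\le m$ is minimal, $R$ is onto $\mathbb R^k$. Dually, $O$ is injective.

The exact versions of $\hat H$ and $\hat H_x$ are $H=OR$ and $H_x=O\tau_xR$. Thus $H$ has rank $k$. Let $\varsigma>0$ be its least nonzero singular value. Marginalization does not increase $L^2$ errors, so $\hat H$, $\hat H_x$ and $\hat f_m$ have errors at most $\varepsilon$.

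Apply Proposition 3, Markov's inequality and the Borel–Cantelli lemma along the powers of two. Almost surely, $\varepsilon\log N\to0$. Weyl's inequality then gives $\hat k=k$ eventually. For large $N$, both $\hat V$ and $V=U_1^*HU_2$ have least singular value at least $\varsigma/2$.

Put $\varrho=U_1^*O$. Then $V=\varrho RU_2$, so $\varrho$ and $\varrho^{-1}=RU_2V^{-1}$ are bounded independently of $N$. With $H,H_x,f_m$ in place of their estimates, (5) yields exactly $\varrho\tau_x\varrho^{-1}$, $\varrho w_0$ and $\mathbf 1\varrho^{-1}$. Inserting the estimates changes these by at most $C_Y\varepsilon$. □
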